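# Limits of Converting Path Colorings into Edge-Disjoint Paths: A 4/3 Lower Bound for Bidirected Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds are given for the technique of Erlebach and Jansen that turns coloring algorithms into maximum weight independent set algorithms. The main result is that the underlying LP-relaxation for edge-disjoint paths in bidirected trees has integrality gap at least $4/3$, and that directed paths of load $L$ in a tree may require $\lfloor 4L/3\rfloor$ colors. This improves the asymptotic lower bound $5L/4$ of Kumar and Schwabe from 1997. The examples lie in binary caterpillars, for which the gap is shown to be exactly $4/3$. For meshes with row-column routing, conversion of integral colorings is shown to guarantee no ratio below 2 for weighted edge-disjoint paths, and none below 3 for bufferless time-constrained packet scheduling. Rounding the LP directly gives ratios 2 and 2.542 for these problems, in place of 4 and 6.

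**Keywords:** Integrality Gap, Edge-Disjoint Paths, Path Coloring, Bidirected Trees, Meshes, Packet Scheduling.

## 1 Introduction

Two basic problems arise when connections in a network compete for links. One is to select compatible connections of maximum total weight. The other is to partition all connections into few compatible classes. Erlebach and Jansen [8] showed that an algorithm for the second problem can be used to round a linear program for the first: if paths of load $L$ can be colored with $\alpha L$ colors, one obtains approximation ratio $\alpha+\varepsilon$. For the maximum weight edge-disjoint paths problem (MWEDP), they derived ratio $\frac53+\varepsilon$ in bidirected trees and ratio 4 in meshes with row-column routing. For time-constrained scheduling of weighted packets (TCSWP) in such meshes, they derived ratio 6.

We ask how much better colorings could achieve. The conversion makes many copies of every path, so the relevant quantity is the number of colors needed at large load. For bidirected trees, the best earlier lower bound known to us is $5L/4$ [12].

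We raise this bound to $\lfloor 4L/3\rfloor$. The same construction shows that no rounding of the linear program can guarantee more than three quarters of its value, even with unit weights and all clique inequalities. We also prove a matching upper bound on fractional colorings for binary caterpillars, the trees used in the construction. For arbitrary trees the gap now lies between $4/3$ and $5/3$, and we do not determine it. These are bounds on the method, not hardness results.

For meshes, we show that conversion of integral colorings cannot guarantee a ratio below 2 for MWEDP or below 3 for TCSWP. We then give a direct rounding procedure that attains the first bound and beats the second.

### 1.1 Preliminaries

In a *bidirected* network, each link consists of two opposite directed edges. Two directed paths are *in conflict* if they have a directed edge in common. Sets of paths may contain several copies of a path. The *load* $L$ of a set is the largest number of its paths on one directed edge. A set is *symmetric* if each path occurs as often as its reverse.

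A *coloring* gives different colors to conflicting paths. A *fractional coloring* gives nonnegative lengths to conflict-free subsets, so that the subsets containing any given path have total length at least 1.

MWEDP asks for a conflict-free subset of maximum weight in a set $P$ of paths with weights $w_p>0$. The relaxation used in [8] is

$$
\begin{array}{lll}
(LP_I)&\max&\sum_{p\in P}w_px_p\\
&\text{s.t.}&\sum_{p\ni e}x_p\le 1\quad\text{for every directed edge } e,\\
&&x_p\ge0\quad\text{for every } p\in P.
\end{array}
$$

Its optimum is denoted by $z^*$. The *integrality gap* for a class of networks is the supremum, over all instances, of $z^*$ divided by the optimum of MWEDP.

Suppose that every set of paths of load $L$ in a network has a fractional coloring of total length at most $\alpha L$. Then the gap is at most $\alpha$, by the following argument from [8]. Take an optimal solution $x$ with common denominator $N$, and make $Nx_p$ copies of each path $p$. The copies have load at most $N$ and total weight $Nz^*$. Some set in their fractional coloring therefore has weight at least $z^*/\alpha$.

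A *binary caterpillar* is a tree of maximum degree at most three whose nodes of degree three all lie on one path. We take this path to be maximal and call it the *spine*. The rest of the tree consists of paths called *legs*, at most one at each spine node.

A *row-column path* in a mesh runs first along a row and then along a column. One of the two parts may be empty.

### 1.2 Related Work on Path Coloring

Paths of load $L$ in a bidirected tree can be colored with $\lceil 5L/3\rceil$ colors, and the factor $5/3$ is optimal for deterministic local greedy algorithms [9]. Kumar and Schwabe [12] showed that $5L/4$ colors can be necessary for any algorithm. Symmetric sets were studied in [6].

For randomized greedy algorithms on binary trees, Auletta et al. [2] proved lower bounds of $3/2$ at depth $\Omega(L)$ and $1.293-o(1)$ at constant depth. Our examples give $4/3-\varepsilon$ for all algorithms, on trees with $O(1/\varepsilon)$ nodes.

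In binary trees, fractional colorings of total length $7L/5$ always exist [5], and $1.367L$ suffices for locally-symmetric sets [7]. Our examples are symmetric, so the latter constant is within $0.034$ of optimal. Takai, Kanatani and Matsubayashi [13] proved that path coloring is *NP*-hard on binary caterpillars and gave an algorithm using $\lceil 8L/5\rceil$ colors.

For meshes, a 4-approximation for coloring row-column paths is described in [3]. TCSWP in meshes was studied in [1] before [8].

## 2 The Factor 4/3 in Bidirected Trees

The main results are the following two theorems.

**Theorem 1** *For every $n\ge1$, there is a symmetric set of $4n$ paths in a binary caterpillar in which no four paths are pairwise in conflict and every conflict-free subset has at most $n+1$ paths. Moreover:*

*(a) The integrality gap of $LP_I$ in bidirected trees is at least $4/3$, even for unit weights and with all clique inequalities added.*

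*(b) For every $L\ge1$, some symmetric set of load $L$ in a binary caterpillar needs at least $\lfloor 4L/3\rfloor$ colors.*

**Theorem 2** *For paths of load $L$ in a binary caterpillar with $n$ nodes, a fractional coloring of total length at most $4L/3$ can be found in polynomial time. A coloring with at most $4L/3+\sqrt{2L\ln(32n)}$ colors can be found in expected polynomial time. The integrality gap of $LP_I$ in binary caterpillars is exactly $4/3$.*

The integral bound is $(4/3+o(1))L$ whenever $\log n=o(L)$. The examples for Theorem 1(b) have $O(L)$ nodes, so they lie in this range.

### 2.1 The Construction

Take a path $v_1,\dots,v_{n+2}$ and attach a leaf $\ell_k$ to each $v_k$ with $k\le n+1$. For $1\le k\le n$, consider the routes

$$
p_k=(\ell_k,v_k,v_{k+1},\ell_{k+1}),\qquad q_k=(\ell_k,v_k,v_{k+1},v_{k+2}).
$$

*Level* $k$ consists of four directed paths: these two, called the forward pair, and their reverses, called the backward pair.

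Let $S$ be a conflict-free subset with $s_k$ paths in level $k$. All four paths of level $k$ use both links $\{\ell_k,v_k\}$ and $\{v_k,v_{k+1}\}$. Hence $s_k\le2$, and if $s_k=2$, then $S$ occupies both directions of both links. For $k\ge2$, the route $p_{k-1}$ uses the first of these links and $q_{k-1}$ uses the second. Thus

$$
s_k=2\quad\Longrightarrow\quad s_{k-1}=0 .
$$

Every level $k\ge2$ with two selected paths is therefore preceded by an empty level. It follows that $|S|\le n+1$.

Next we bound the cliques. Conflicts occur only within a level or between consecutive levels. Within a level, only the two paths of the same pair are in conflict. A clique of size four would therefore consist of a pair from some level $k-1$ and a pair from level $k$.

In level $k$, however, the forward path $p_{k-1}$ conflicts only with the backward pair, and the forward path $q_{k-1}$ only with the forward pair. For their reverses the two pairs are interchanged. So there is no clique of size four.

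The vector with all entries $1/3$ thus satisfies every clique inequality. It has value $4n/3$, while the integral optimum is at most $n+1$. Letting $n$ grow proves (a).

For (b), write $L=3m+j$ with $j\in\{0,1,2\}$, and let $n=2L$. Choose $\delta_k\in\{0,1\}$ with $\delta_{k-1}+\delta_k=j$ for all $k\ge 2$. In each direction, take $m+\delta_k$ copies of $p_k$ and $m$ copies of $q_k$.

The link $\{\ell_k,v_k\}$ lies only on $p_k,q_k,p_{k-1}$, and the link $\{v_k,v_{k+1}\}$ lies only on $p_k,q_k,q_{k-1}$. Hence the load is $L$. There are $nM$ paths, where $M=4m+j=\lfloor4L/3\rfloor$. Copies of a path are in conflict, so each color class still has at most $n+1$ members. Since $n\ge M$, the number of colors is at least $nM/(n+1)>M-1$. This completes the proof of Theorem 1.

### 2.2 Coloring Paths in Binary Caterpillars

Let $v_1,v_2,\dots$ now be the spine of an arbitrary binary caterpillar, and let $e_k=\{v_k,v_{k+1}\}$.

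It suffices to color the paths that use a spine link. Every other path lies in one leg. Color these afterwards, in order of increasing distance from the spine. All colored paths in conflict with the current path contain its edge nearest the spine, so they block at most $L-1$ colors.

Add paths of length one until every directed spine edge has load exactly $L$. Let $F_k$ and $B_k$ be the sets of paths using $e_k$ forward (from $v_k$ to $v_{k+1}$) and backward.

By a greedy sweep, partition the forward paths into *tracks* $1,\dots,L$ so that each $F_k$ contains one path from each track. Do the same for the backward paths. Fix a permutation $\pi$, to be chosen later, and call paths in forward track $i$ and backward track $\pi(i)$ *partners*. For $X\subseteq F_k$ and $Y\subseteq B_k$, let $\pi(X,Y)$ be the number of partner pairs in $X\times Y$.

We color along the spine and maintain the following invariant. After step $k$, all paths using one of $e_1,\dots,e_k$ are properly colored, and partners on $e_k$ have the same color. Exactly $L$ colors then appear on $e_k$. Step 1 is immediate.

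For step $k\ge2$, define the *old* and *new* paths by

$$
F^-=F_{k-1}\setminus F_k,\quad B^-=B_{k-1}\setminus B_k,\qquad
F^+=F_k\setminus F_{k-1},\quad B^+=B_k\setminus B_{k-1}.
$$

Let $I^-\subseteq F^-$ and $I^+\subseteq B^+$ be the paths going into the leg at $v_k$. Let $O^-\subseteq B^-$ and $O^+\subseteq F^+$ be those coming out of it. The load bound gives

$$
|I^-|+|I^+|\le L,\qquad |O^-|+|O^+|\le L. \tag{1}
$$

The extended coloring is proper provided that:

- the $L$ pairs on $e_k$ have different colors;
- $I^+$ avoids the colors of $I^-$;
- $O^+$ avoids the colors of $O^-$.

If at least one member of a pair on $e_k$ also uses $e_{k-1}$, the pair keeps that member's color. This causes no conflict in the leg. Indeed, a path of $O^+$ colored in this way has the color of a path in $B_{k-1}\setminus B^-$, and that color does not occur on $O^-$. The same reasoning applies to $I^+$.

There remain $r$ pairs on $e_k$ with two new members. Their tracks carry $r$ pairs on $e_{k-1}$ with two old members, whose colors we try to reuse.

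Give each of these new and old pairs a *type*, a subset of $\{\mathrm{in},\mathrm{out}\}$ recording which directions of the leg at $v_k$ it uses. A new pair may take the color of an old pair if their types are disjoint. Find a maximum matching under this rule. Give the $\Delta_k$ unmatched new pairs distinct colors that do not appear on $e_{k-1}$. Altogether, $L+\max_k\Delta_k$ colors suffice.

By the deficiency form of Hall's theorem, $\Delta_k$ is the maximum of $|S|-|N(S)|$ over sets $S$ of new pairs, where $N(S)$ is the set of compatible old pairs. This difference is at most zero if $S$ is empty or contains a pair of empty type. Otherwise, it is bounded according to which one-element types occur in $S$:

$$
\begin{array}{ll}
\text{neither:}&D_1=\pi(O^+,I^+)-\pi(F^-\setminus I^-,\,B^-\setminus O^-),\\
\text{only }\{\mathrm{in}\}\text{:}&D_2=\pi(F^+,I^+)-\pi(F^-\setminus I^-,\,B^-),\\
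\text{only }\{\mathrm{out}\}\text{:}&D_3=\pi(O^+,B^+)-\pi(F^-,\,B^-\setminus O^-),\\
\text{both:}&D_4=\pi(I^-,O^-)-\pi(F^+\setminus O^+,\,B^+\setminus I^+).
\end{array}
$$

In the first three cases, the first term bounds $|S|$ and the second equals $|N(S)|$. In the last case, $|S|\le r-\pi(F^+\setminus O^+,B^+\setminus I^+)$ and $|N(S)|=r-\pi(I^-,O^-)$.

Call $|X||Y|/L$ the *nominal value* of $\pi(X,Y)$. We claim that each $D_j$ is at most $L/3$ when its terms are replaced by their nominal values. Put

$$
f=|F^\pm|/L,\qquad b=|B^\pm|/L,\qquad i^\pm=|I^\pm|/L,\qquad o^\pm=|O^\pm|/L.
$$

Then $i^-,o^+\le f$ and $i^+,o^-\le b$.

Let $s=o^++i^+$. By (1), both $f-i^-$ and $b-o^-$ are at least $\max\{0,s-1\}$. The nominal value of $D_1/L$ is therefore

$$
o^+i^+-(f-i^-)(b-o^-)\ \le\ \frac{s^2}{4}-\max\{0,s-1\}^2\ \le\ \frac13 .
$$

For the last step, the middle expression is at most $\frac14$ if $s\le1$, and equals $\frac13-\frac34(s-\frac43)^2$ if $s\ge1$. The same calculation with $s=i^-+o^-$ handles $D_4$.

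The nominal value of $D_2/L$ is

$$
fi^+-(f-i^-)b\ \le\ fi^+-(f-i^-)i^+\ =\ i^-i^+\ \le\ \tfrac14 .
$$

Likewise, that of $D_3/L$ is at most $o^-o^+\le\frac14$. This proves the claim.

For the integral coloring, choose $\pi$ uniformly at random. Each $\pi(X,Y)$ is hypergeometric, with its nominal value as mean. By Hoeffding's inequality [11], it deviates from the mean by more than $t$ with probability at most $2e^{-2t^2/L}$.

At most $8n$ such counts occur. For $t=\sqrt{L\ln(32n)/2}$, all deviations are therefore at most $t$ with probability at least $\frac12$. In that event we use at most $4L/3+2t$ colors. We repeat until this happens.

For the fractional coloring, replace every path by $L$ copies, so that the load becomes $L^2$. Let track $(i,j)$ consist of the $j$-th copies of the paths in track $i$. Make forward track $(i,j)$ the partner of backward track $(j,i)$.

The copies of original sets $X\subseteq F_k$ and $Y\subseteq B_k$ then form exactly $|X||Y|$ partner pairs, which is the nominal value at load $L^2$. Hence at most $4L^2/3$ colors are used. Giving each color class length $1/L$ yields a fractional coloring of the original paths of total length at most $4L/3$.

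By Section 1.1, the integrality gap in binary caterpillars is at most $4/3$. Section 2.1 gives the reverse inequality, and Theorem 2 follows.

## 3 Edge-Disjoint Paths in Meshes

The ratio 4 in [8] comes from a coloring of total length four times the load. For integral colorings, that factor can at best be halved. The proof adapts the pigeonhole argument of Bar-Noy, Motwani and Naor [4] for on-line edge coloring, with one column for each possible move of their adversary.

**Theorem 3** *For every $L\ge2$, there is a set of row-column paths of load $L$ in a bidirected mesh that needs at least $2L-1$ colors.*

Take $N=L\,2^{2L-2}$ rows and one more row above them. In each of the $N$ rows, place $L-1$ paths running from the left border to the right border.

For every set $W$ of $L$ of these rows, reserve a separate column other than the leftmost one. In each row of $W$, add a path that enters this column by one step to the right and then runs to the top. The load is $L$.

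Suppose that $2L-2$ colors suffice. Then some set $W$ of $L$ rows has the same $L-1$ colors on the horizontal paths of each row. The $L$ paths in the column of $W$ must avoid these colors, and they are pairwise in conflict. They need $L$ further colors, a contradiction.

### 3.1 Approximating MWEDP with Ratio 2

We now attain ratio 2 without computing a coloring. Each row proposes paths, and each column accepts every proposal with conditional probability exactly one half. The acceptance rule is the one used in contention resolution for vertex arrivals by Ezra et al. [10], applied here to intervals.

Call each directed row or column a *line*. A path occupies an interval of a row line and an interval of a column line. If one part is empty, replace it by a private dummy line with one edge. We use only the following property.

$(*)$ *Paths with the same row line and the same column line have the same last row edge and the same first column edge.*

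Let $x$ be feasible for $LP_I$. Process the paths of each row line in order of their first edges. Assign to each path $p$ subintervals of $(0,1)$ of total length $x_p$, using the leftmost space not assigned to paths that overlap $p$ on this line. All earlier overlapping paths contain the first edge of $p$, so there is enough space. Each path creates at most one new interval endpoint.

Independently for every row line, draw a uniform point of $(0,1)$. A path is *active* if its subintervals contain the point of its row line. Thus $p$ is active with probability $x_p$, and active paths share no row edge.

Order the paths of each column line by their first column edges. By $(*)$, ties can be broken so that paths with the same row line are consecutive. Let $E(p)$ be the set of earlier paths that contain the first column edge of $p$ and have a different row line. Put

$$
\varphi_p=1-\tfrac12\sum_{q\in E(p)}x_q\ \ge\ \tfrac12 .
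$$

Going through the paths in this order, *accept* $p$ if it is active, no member of $E(p)$ is accepted, and an independent coin with success probability $1/(2\varphi_p)$ succeeds.

The accepted paths are conflict-free. If two paths share a column edge, the earlier one contains the first column edge of the later one, say $p$. Either the earlier path belongs to $E(p)$, or by $(*)$ the two cannot both be active.

Let $a_p$ be the probability that $p$ is accepted. The members of $E(p)$ share an edge, so their acceptance events are mutually exclusive. By our ordering, these events depend neither on the row line of $p$ nor on its coin. Consequently,

$$
a_p=\Pr[p\text{ is active}]\cdot\Pr[\text{the coin of }p\text{ succeeds}]\cdot\Bigl(1-\sum_{q\in E(p)}a_q\Bigr). \tag{2}
$$

Induction gives $a_p=x_p/2$. For an optimal $x$, the expected accepted weight is $z^*/2$.

Equation (2) remains valid after conditioning on any of the points and coins. It expresses each $a_p$ as a multilinear polynomial, with integer coefficients, in the activation and coin probabilities. Hence the numbers involved have polynomial length. Each point has polynomially many relevant outcomes, so the method of conditional expectations runs in polynomial time.

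**Theorem 4** *For MWEDP in bidirected meshes with row-column routing, a solution of weight at least $z^*/2$ can be computed in deterministic polynomial time.*

Theorem 3 concerns integral colorings only. We do not know whether the integrality gap in meshes equals 2.

## 4 Packet Scheduling in Meshes

In TCSWP, each packet has a path, a weight, a release time and a deadline. There are no buffers, so a packet that has started crosses one edge in each time step. A *realization* is a packet together with a feasible start time. Two realizations conflict if they belong to the same packet or use the same directed edge at the same time. We seek a conflict-free set of maximum weight.

Following [8], the relevant cliques are the realizations of one packet and the realizations using one edge at one time. The program $LP_I$ has a variable for each realization and a constraint for each relevant clique. The conversion requires colorings of arbitrary sets of realizations, measured against the size $\omega$ of the largest relevant clique.

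**Theorem 5** *For every $\omega\ge2$, there is a set of realizations in a mesh with row-column routing whose largest relevant clique has size $\omega$ and which needs at least $3\omega-2$ colors.*

Put

$$
K=3\omega-3,\qquad T=\omega2^K,\qquad s=\binom T\omega,\qquad N=(\omega-1+s)2^{KT}.
$$

All paths will run right and up. A realization is in *layer* $t\in\{1,\dots,T\}$ if it leaves each node $(x,y)$ on its way at time $t+x+y$. Different layers never use an edge at the same time.

Take $N$ rows and one more row above them. For each set $W$ of $\omega-1+s$ of the $N$ rows, reserve a separate column other than the leftmost one. Introduce three kinds of realizations.

1. In each layer and each of the $N$ rows, place $\omega-1$ realizations spanning the row.
2. For each $W$, each layer, and each of the lowest $\omega-1$ rows of $W$, place a realization that enters the column of $W$ by one step and runs to the top.
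3. For each $W$, index its other $s$ rows by the $\omega$-element sets $J$ of layers. In the row indexed by $J$, place one packet that enters the column of $W$ by one step and goes one step up. Include its realizations in the layers of $J$.

Realizations of the first two kinds all belong to separate packets. The largest relevant clique has size $\omega$.

Suppose that $K$ colors suffice. For each row, record the color sets of its realizations of the first kind in all $T$ layers. There are at most $2^{KT}$ possible records, so the rows of some set $W$ have a common record $(A_1,\dots,A_T)$.

In layer $t$, the realizations of the second kind for $W$ use a set $B_t$ of $\omega-1$ colors disjoint from $A_t$. Since $T=\omega2^K$, there is a set $J$ of $\omega$ layers in which $A_t\cup B_t$ is the same set of $2\omega-2$ colors.

The $\omega$ realizations of the packet for $W$ and $J$ must avoid all these colors, and they are pairwise in conflict. This requires $3\omega-2>K$ colors, which proves Theorem 5.

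### 4.1 Approximating TCSWP with a Ratio Below 3

As in [8], first set aside every packet that has more feasible start times than there are packets. The common edges of two row-column paths are contiguous, so a scheduled packet blocks at most one start time of any other. All packets set aside can therefore be added at the end. The remaining LP has polynomial size. Let $x$ be an optimal solution, of value $z^*$.

A *line* is now a directed row or column together with an integer phase. A realization crossing the $j$-th edge of that row or column at time $t$ has phase $t-j$. Empty parts again receive private dummy lines. Two realizations use an edge at the same time exactly when they share an edge of a line, and $(*)$ still holds. The procedure of Section 3.1 thus accepts each realization $r$ with probability $x_r/2$, with no collisions on edges.

We claim that the realizations of one packet are accepted independently. The acceptance of $r$ depends only on the coins of realizations on its column line and on the points drawn for their row lines.

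If the packet has a vertical part, its realizations lie on different lines of the same directed column. A row line reaches that column at one specific time, so it supplies realizations to at most one of these lines. If the packet has no vertical part, its realizations have different row lines and private column lines. In both cases the acceptance events depend on disjoint sets of random choices, which proves the claim.

Keep one accepted realization of each packet that has any. Consider a packet whose variables sum to $X\le1$. By concavity of $1-e^{-X/2}$, it is scheduled with probability

$$
1-\prod_r\left(1-\frac{x_r}{2}\right)\ \ge\ 1-e^{-X/2}\ \ge\ (1-e^{-1/2})X .
$$

The expected weight is therefore at least $(1-e^{-1/2})z^*$.

The independence persists when some points and coins are fixed. The conditional probability of scheduling a packet is then $1-\prod_r(1-a_r)$, with $a_r$ computed from (2). So the method of conditional expectations applies here as well.

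**Theorem 6** *Bufferless TCSWP in bidirected meshes with row-column routing has a deterministic polynomial-time approximation algorithm with ratio $1/(1-e^{-1/2})<2.542$.*

By Theorem 5, no bound for integral colorings in terms of the relevant cliques could yield this ratio through the conversion.
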